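# A Linear–Cubic Dichotomy for Model-Free Reinforcement Learning under Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples model-free reinforcement learning needs when the policy must withstand every model in a known *confidence region* around an unknown simulator. For $n$ states, $m$ actions and any $\delta>0$, we construct nearly round ellipsoidal regions on which a learner with the memory of a Q-table needs $n^{3-O(\delta)}m$ transitions to reach accuracy $n^{-\delta}$. Estimating the whole model and planning in it takes only $n^{2+O(\delta)}m$. We find the tradeoff for every memory size in between. We then classify the families of regions generated by a fixed symmetric convex shape. If the shape is a Wasserstein ball, the model-free sample complexity is linear in $n$. For every other shape it is cubic. The main tool is a new memory lower bound for distinguishing two families of distributions that are far apart in $\ell_1$.

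## 1 Introduction

An agent that is trained in a simulator must later act in an environment with somewhat different dynamics. The theory of *robust MDPs* [Iye05, NE05] handles this by optimizing against the worst model in an uncertainty set. Roy, Xu and Pokutta [RXP17] asked whether this can be done in a *model-free* way. In their formulation the agent knows a confidence region $U$, such as an ellipsoid. Each true transition vector lies in $p+U$, where the simulator's vector $p$ can only be sampled.

The difficulty is that $p+U$ must be intersected with the probability simplex, and the intersection depends on $p$. The robust Q-learning of [RXP17] omits this constraint. It keeps the memory of ordinary Q-learning, but its guarantee has an error term that does not decrease with more data. Later work obtained exact model-free algorithms for several particular uncertainty sets, with sample complexity linear in the size of the Q-table. One might therefore expect such algorithms for ellipsoids and for convex regions in general.

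We show that they do not exist, and we identify the boundary. Beyond Wasserstein balls, a learner that does not store the model can need a factor $n$ more data than it takes to learn that model. As in [SLW+06, JABJ18], we define model-free learning by memory, so our lower bounds apply to all algorithms.

**Contribution.** The table gives the worst-case number of transitions, up to factors $n^{O(\delta)}$ and powers of the inverse accuracy. Transitions arrive in sweeps over the state-action pairs, as in synchronous Q-learning.

| Confidence regions | Unrestricted memory | Q-table memory |
|---|---|---|
| Wasserstein balls, including $\ell_1$ balls | $nm$ | $nm$ |
| Axis-aligned ellipsoids, including $\ell_2$ balls | at most $n^2m$ | at most $n^2m$ |
| Ellipsoids with all semi-axes $n^{-1/2\pm\delta}$ | $n^2m$ | $n^3m$ |
| Regions built from any non-Wasserstein shape | $n^2m$ | $n^3m$ |

The first two rows use known techniques and are included for comparison. Our main results are the following.

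1. For nearly round ellipsoids, the sample complexity with $M$ bits of memory is $n^2m\max\{1,n^2m/M\}$, up to the factors above (Theorem 5.3). This holds for every fixed discount factor. The cubic dependence on $n$ persists when the learner follows a trajectory and chooses its own actions.

2. The same tradeoff holds for the regions built from *any* symmetric convex shape that is not a Wasserstein ball (Theorem 5.4). The model-free exponent of such a family is therefore $1$ or $3$.

3. We give two explicit families of distributions on $2N$ points, at $\ell_1$ distance at least $N^{-\delta}$, that need $N^{2-\delta}/M$ samples to tell apart (Theorem 4.5). The proof extends any small-memory learner by a short list of the coordinates that it watches (Lemma 4.2).

**Related Work.** For ordinary tabular MDPs, model-free algorithms match the sample complexity of model-based ones up to logarithms and lower-order terms [SWW+18, ZZJ20]. Sun et al. [SJK+19] separate the two under function approximation, with a definition that imposes no restriction in the tabular case.

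The simplex constraint is also relaxed in [DGM21, ZLC+23]. Exact model-free methods are known for contamination sets [WZ21], for total variation, $\chi^2$ and KL balls [LBB+22, WZW24, JL26], and for Wasserstein balls [NS24]. The lower bounds of [SLW+23] for total variation and $\chi^2$ balls are linear in $nm$ and do not involve memory.

Outside reinforcement learning, Raz's bound for parities [Raz16] and the bounds for uniformity testing in [DGKR19] stay below the cost of learning the entire distribution, up to logarithms. Larger bounds are known for finding one biased coordinate [Sha14] and for functions such as parity and majority in the random-query model [RZ20, Din24]. See [GSV26] for bounds in that model beyond total influence. In the problems of [Sha14, RZ20, Din24], changing few coordinates changes the answer. A robust backup over a nearly round region is insensitive to such changes. We know of no earlier nearly quadratic bound for an explicit problem of this kind with independent samples.

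Several ingredients come from earlier work. Dividing the information in a message among independent coordinates is standard [Sha14, BHÖ20]. Charging a learner for the coordinates it watches is in the spirit of lifting theorems [GPW17], of their use for sample-space bounds with time-varying data [ZZN+26], and of reductions from noisy leakage to probing [DDF14]. Secret sharing along a tree appears in [MP03], and dynamic programs are written as flows in [MRC90].

## 2 Preliminaries

The MDP has a state space $\mathcal X$ of size $n$, an action space $\mathcal A$ of size $m\ge2$, known costs $c(i,a)\in[0,1]$ and a fixed discount factor $\vartheta\in(0,1)$. From the pair $(i,a)$ the simulator moves according to an unknown vector $p_i^a$ in the simplex $\Delta_n$. Write $\mathcal H_n=\{z\in\mathbb R^n:\sum_jz_j=0\}$, let $\mathbf 1_j$ be the $j$th unit vector, and let $\sigma_U(w)=\max_{z\in U}z^\top w$.

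**Definition 2.1 (Robust backup).** A *confidence region* is a compact convex set $U\subset\mathcal H_n$ containing $0$. Its robust backup is
$$F_v(p)=\max\{q^\top v:\ q\in(p+U)\cap\Delta_n\}.$$

All pairs use the same region. Note that $F_{\alpha v+\beta}=\alpha F_v+\beta$ for scalars $\alpha\ge0$ and $\beta$.

**Theorem 2.2 ([Iye05, NE05]).** *The robust cost $v_\pi$ of a policy $\pi:\mathcal X\to\mathcal A$ and the optimal robust cost $v^*=\min_\pi v_\pi$ are the unique solutions of*
$$v_\pi(i)=c(i,\pi(i))+\vartheta F_{v_\pi}(p_i^{\pi(i)}),\qquad v^*(i)=\min_a\big[c(i,a)+\vartheta F_{v^*}(p_i^a)\big].$$
*Both right-hand sides are monotone $\vartheta$-contractions in $\ell_\infty$.*

A policy is *$\varepsilon$-optimal* if $v_\pi\le v^*+\varepsilon$ at every state. Let $Q^*(i,a)$ be the expression in brackets. By contraction, the greedy policy of a table $Q$ is $2\|Q-Q^*\|_\infty/(1-\vartheta)$-optimal. Our lower bounds therefore also apply to estimating $Q^*$, which is the goal in [RXP17].

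**Lemma 2.3.** $F_v(p)=\inf_{w\ge v}\,[p^\top w+\sigma_U(w)]$.

*Proof.* The quantity $\inf_{w\ge v}(p+z)^\top w$ equals $(p+z)^\top v$ if $p+z\ge0$, and $-\infty$ otherwise. Maximize over the compact convex set $U$ and apply the minimax theorem. ∎

The algorithm of [RXP17] always takes $w=v$.

**Definition 2.4 (Learner).** A *sweep* presents one fresh successor of each pair $(i,a)$, in a fixed order. A learner with memory $M$ keeps $M$ bits from one transition to the next. Its updates may be randomized, may depend on $U$, $c$ and the time, and may use unlimited computation. After a fixed number of sweeps it outputs a policy from its memory. We let $T_U(M,\varepsilon)$ be the least number of transitions that suffices to output an $\varepsilon$-optimal policy with probability $2/3$, for all costs and all simulators.

By *Q-table memory* we mean $O(nm\log(nm/\varepsilon))$ bits.

**Definition 2.5 (Shapes).** A *shape* is a compact convex set $K=-K\subset\mathcal H_d$, $d\ge 2$, with nonempty interior in $\mathcal H_d$. A map $\iota:[d]\to\mathcal X$, not necessarily injective, gives the *copy* $\iota K=\{\sum_lz_l\mathbf 1_{\iota(l)}:z\in K\}$. A region is *built from $K$* if it is the convex hull of finitely many sets $r\cdot\iota K$ with $r>0$.

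In such a region, nature divides one budget among local perturbations of shape $K$. We call a symmetric region a *Wasserstein ball* if it is the convex hull of multiples of vectors $\mathbf 1_j-\mathbf 1_{j'}$. These are the unit balls of the 1-Wasserstein norms of metrics on the states, with infinite distances allowed. The two examples of [RXP17] behave as follows.

1. **Ellipsoid:** for $d\ge3$, a shape $\{z\in\mathcal H_d:z^\top Az\le1\}$ is not a polytope, so it is never a Wasserstein ball.
2. **Parallelepiped:** a shape $\{z\in\mathcal H_d:\|Bz\|_1\le1\}$ is a Wasserstein ball when $B$ is diagonal, since its vertices then have two nonzero coordinates.

Constants may depend on $\vartheta$ and $K$. The notation $\widetilde O$ also hides logarithmic factors.

## 3 Robust dynamic programming with bounded memory

This section proves the upper bounds, all by phased value iteration [KS99]. After rescaling, we may assume that $1/\varepsilon$ is a large integer and aim for accuracy $O(\varepsilon)$.

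**Lemma 3.1.** *Suppose that, for any stored $v\in[0,1]^n$, a procedure uses $S$ sweeps and estimates all $F_v(p_i^a)$ within $O(\varepsilon)$ with probability $1-\varepsilon$. Then $O(S\log(1/\varepsilon))$ sweeps and additional Q-table memory suffice to find an $O(\varepsilon)$-optimal policy.*

*Proof.* Keep a table $Q$ with entries in $[0,1/(1-\vartheta)]$, rounded down to multiples of $\varepsilon$. Apply the procedure to $v=(1-\vartheta)\min_aQ(\cdot,a)$, clip the estimates to $[0,1]$, and perform a Bellman update. On success, the new table satisfies $\|Q'-Q^*\|_\infty\le\vartheta\|Q-Q^*\|_\infty+O(\varepsilon)$. Repeat $O(\log(1/\varepsilon))$ times and output the greedy policy. The failure probability is $O(\varepsilon\log(1/\varepsilon))\le1/3$. ∎

### 3.1 Wasserstein balls

Here the best $w$ in Lemma 2.3 lies on a curve that does not depend on $p$. This is the usual transport duality [BM19].

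**Theorem 3.2.** *For a Wasserstein ball, $\widetilde O(nm/\varepsilon^3)$ transitions suffice with Q-table memory.*

*Proof.* We have $\sigma_U(w)=\max_{j,j'}r_{jj'}|w_j-w_{j'}|$ for some $r_{jj'}\ge0$. The set $\{w\ge v:\sigma_U(w)\le\lambda\}$ contains the all-ones vector and is closed under pointwise infima. It therefore has a least element $v_\lambda\in[0,1]^n$, which is nonincreasing in $\lambda$. Lemma 2.3 gives
$$F_v(p)=\inf_{0\le\lambda\le1}[\lambda+p^\top v_\lambda].$$
Rounding $\lambda$ up to a multiple of $\varepsilon$ costs at most $\varepsilon$. For each such $\lambda$ in turn, average the rounded values $v_\lambda(j)$ over $\widetilde O(\varepsilon^{-2})$ sweeps. Each pair stores a running sum and a running minimum. Apply Lemma 3.1. ∎

### 3.2 Axis-aligned ellipsoids

The next result shows that Euclidean balls cannot give a cubic lower bound. It adapts the constant-space entropy estimator of [ABIS19].

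**Theorem 3.3.** *For $U=\{z\in\mathcal H_n:\sum_jz_j^2/r_j^2\le1\}$, $\widetilde O(n^2m/\varepsilon^7)$ transitions suffice with Q-table memory.*

*Proof.* We have
$$\sigma_U(w)=\inf_{b\in\mathbb R,\ \lambda>0}\Big[\frac\lambda2+\sum_j\frac{r_j^2(w_j-b)^2}{2\lambda}\Big].$$
Truncating $w$ and $b$ at $1$ does not increase this expression. In Lemma 2.3 we may thus take $w\le1$, $b\in[0,1]$ and $\lambda\le1$. Round $b$ and $\lambda$ up to multiples of $\varepsilon$, shifting $w$ with $b$ and truncating again. This costs at most $2\varepsilon$. For each of the $O(\varepsilon^{-2})$ pairs $(b,\lambda)$ it remains to estimate $\sum_j\psi_j(p_j)$, where
$$\psi_j(s)=\min_{v_j\le w\le1}\big[sw+r_j^2(w-b)^2/(2\lambda)\big].$$

Each $\psi_j$ is concave with slopes in $[0,1]$. Put $\chi_j(s)=(\psi_j(s)-\psi_j(0))/s\in[0,1]$ for $s>0$, and $\chi_j(0)=1$. Then
$$\sum_j\psi_j(p_j)=\sum_j\psi_j(0)+\mathbb E_{j\sim p}\,\chi_j(p_j).$$
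Since $\chi_j$ is nonincreasing and $s\chi_j(s)$ is nondecreasing, a relative error $\varepsilon$ in $s$ changes $\chi_j(s)$ by at most $\varepsilon$.

Draw $j\sim p$, measure its frequency $\hat p_j$ in the next $\widetilde O(n/\varepsilon^3)$ samples, and report $\chi_j(\hat p_j)$. States with $p_j<\varepsilon/n$ have total mass at most $\varepsilon$, so by the Chernoff bound the bias is $O(\varepsilon)$. Average $\widetilde O(\varepsilon^{-2})$ reports and apply Lemma 3.1. ∎

### 3.3 General regions

For other regions we estimate whole transition vectors, as many at a time as the memory allows. This requires the backup to be stable.

**Lemma 3.4.** *Let $v\in[0,1]^n$ and $p,p'\in\Delta_n$.*

1. *If $U$ contains the Euclidean ball of radius $r$ in $\mathcal H_n$, then $|F_v(p)-F_v(p')|\le\|p-p'\|_2/r$.*
2. *For every shape $K$ there is $\kappa\ge1$ such that, for all regions built from $K$ and all $\varepsilon\in(0,1]$,*
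$$|F_v(p)-F_v(p')|\le\varepsilon+2(2/\varepsilon)^\kappa\sqrt n\,\|p-p'\|_2.$$

*Proof.* For the first part, let $q$ attain $F_v(p)$ and put $s=\|p-p'\|_2/r$. Then $q-p'\in(1+s)U$, so $(q+sp')/(1+s)$ is feasible for $p'$. Hence $F_v(p')\ge F_v(p)-s$, and the claim follows by symmetry.

For the second part, write $\operatorname{osc}(u)=\max u-\min u$. Choose constants $a_1,a_2>0$ with $a_1\operatorname{osc}\le\sigma_K\le a_2\operatorname{osc}$, and put $\kappa=a_2/a_1$. Let
$$\phi(s)=(1+\varepsilon)s-\varepsilon s^{1+1/\kappa}$$
up to its maximizer $s^*\in[1,(2/\varepsilon)^\kappa]$, and let $\phi$ be constant afterwards. Then $\phi$ is concave and nondecreasing, $\phi(s)\ge s$ on $[0,1]$, and $\phi(s)\le\min\{(1+\varepsilon)s,\ 2(2/\varepsilon)^\kappa\}$.

Let $u\in\mathbb R^d_{\ge0}$ have largest entry $b>0$. By concavity,
$$\operatorname{osc}\big(\phi(u)-\phi'(b)u\big)\le\big(\phi(b)/b-\phi'(b)\big)\operatorname{osc}(u).$$
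Subadditivity of $\sigma_K$ now gives
$$\sigma_K(\phi(u))\le\big[\phi'(b)+\kappa\big(\phi(b)/b-\phi'(b)\big)\big]\sigma_K(u).$$
The bracket equals $1+\varepsilon-\varepsilon b^{1/\kappa}/\kappa$ for $b\le s^*$ and decreases afterwards. Applying this to each copy of $K$ shows that $\sigma_U(\phi(w))\le(1+\varepsilon)\sigma_U(w)$ for $w\ge0$.

If $w\ge v$ then $\phi(w)\ge v$. Lemma 2.3 therefore gives
$$F_v(p')\le(1+\varepsilon)\big[p^\top w+\sigma_U(w)\big]+2(2/\varepsilon)^\kappa\|p-p'\|_1.$$
Take the infimum over $w\ge v$ and use symmetry. ∎

**Theorem 3.5.** *Suppose that $U$ contains the ball of radius $r\le 1$, or that $U$ is built from $K$ and $r=\varepsilon^\kappa/\sqrt n$. If $M\ge Cnm\log(nm/(r\varepsilon))$ for a large constant $C$, then*
$$T_U(M,\varepsilon)=\widetilde O\Big(\frac{nm}{r^2\varepsilon^2}\max\Big\{1,\frac{n^2m}M\Big\}\Big).$$

*Proof.* The empirical vector of $S$ samples satisfies $\mathbb E\|\hat p-p\|_2\le S^{-1/2}$. By McDiarmid's inequality, $S=\widetilde O((r\varepsilon)^{-2})$ gives $\|\hat p-p\|_2\le r\varepsilon$ with probability $1-\varepsilon/(nm)$. Lemma 3.4 then gives $|F_v(\hat p)-F_v(p)|=O(\varepsilon)$. A histogram takes $O(n\log S)$ bits. Treat the pairs in groups of $\Theta(M/(n\log S))$, spending $S$ sweeps on each group, and apply Lemma 3.1. ∎

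## 4 Lower bounds for learning with bounded memory

This section contains the information-theoretic argument and involves no MDP. We first study protocols that repeatedly observe a hidden string through heavy noise. We then choose the hidden string and return to streams of samples. Entropy and mutual information are measured in nats.

### 4.1 Flagging the blocks that a learner watches

A hidden string $x\in\{\pm1\}^{B\times k}$ consists of $B$ *blocks* of $k$ signs. For $y\in[-1,1]^{B\times k}$, let $\nu_y$ be the law of independent signs with mean $y$. Let $y^{(i)}$ denote $y$ with block $i$ replaced by zeros.

**Definition 4.1 (Protocol).** An *$(L,M,\eta)$-protocol* has $L$ rounds. In each round a fresh $Y\sim\nu_{\eta x}$ is drawn, and a randomized map turns $Y$ into an $M$-bit message. The map may depend on the earlier messages.

We would like to flag the blocks about which the protocol collects information, and to show that it learns almost nothing about high-order correlations in the others. The obstacle is that the watched blocks may depend on $x$, so the flags themselves can leak information. We handle this by computing the flags from another noisy observation, then flagging for the flags, and so on. The leakage shrinks geometrically.

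**Lemma 4.2.** *Fix positive integers $k$ and $C$, let $\eta$ be sufficiently small, and let $B,L,M\le\eta^{-C}$. The transcript of any $(L,M,\eta)$-protocol can be extended, without changing its law, to a record $\omega$ that determines a set $R(\omega)$ of flagged blocks, with the following properties.*

1. *For every $x$, we have $\mathbb E|R|\le LM$.*
2. *Fix a block $i$ and all signs outside it. Let $\mu,\mu'$ be laws on $\{\pm1\}^k$ that agree on every set of $t$ coordinates. Let $\mathbb P_\mu,\mathbb P_{\mu'}$ be the laws of the record when block $i$ is drawn once from $\mu$ or $\mu'$. Then*
$$\sum_{\omega:\ i\notin R(\omega)}|\mathbb P_\mu(\omega)-\mathbb P_{\mu'}(\omega)|\le\eta^{t/2}.$$

*Proof.* Put $J=8C$ and $\eta_j=2^j\eta$. Throughout, $\eta$ is small in terms of $k$ and $C$.

*The record.* Consider one round, and let $\mathsf K_0$ be the randomized map that the protocol uses in it. We define maps $\mathsf K_1,\dots,\mathsf K_J$ recursively. Given $\mathsf K_j$ and a sign string $y$, put
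$$G_{j,i}(y)=I(\mathsf K_j(Y);Y_i),\qquad Y\sim\nu_{y^{(i)}/2}.$$
Let $\mathsf K_{j+1}(y)$ be a random set that contains each block $i$ independently with probability $\sqrt\eta\,G_{j,i}(y)$. This is a probability because $G_{j,i}\le k\ln2$.

The extended round has steps $j=0,\dots,J$. Step $j$ draws a fresh $Y\sim\nu_{\eta_jx}$ and records $\mathsf K_j(Y)$. The protocol sees only the outputs of step $0$. Let $R$ be the union of the sets recorded in all other steps, over all rounds.

*The number of flags.* We claim that the output of $\mathsf K_j$ has entropy at most $H_j=M\eta^{j/4}$ under every input law. This is clear for $j=0$. Suppose it holds for $j$.

Under $\nu_{y/2}$, the law of $Y_i$ dominates $2^{-k}$ times the uniform law. The channel from $Y_i$ to $\mathsf K_j(Y)$ is the same under $\nu_{y/2}$ and $\nu_{y^{(i)}/2}$. Mutual information is nonnegative and concave in the input law, and the blocks of $Y$ are independent. Hence, with $Y\sim\nu_{y/2}$,
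$$\sum_iG_{j,i}(y)\le2^k\sum_iI(\mathsf K_j(Y);Y_i)\le2^kI(\mathsf K_j(Y);Y)\le2^kH_j.\tag{1}$$
So $\mathsf K_{j+1}$ outputs a set of expected size at most $2^k\sqrt\eta H_j$ on every input.

A random set $W\subseteq[B]$ has entropy at most $\mathbb E|W|\ln(1/\tau)+B\tau$ for $0<\tau<1$, by comparison with the law proportional to $\tau^{|W|}$. Taking $\tau=\eta^{C+J+1}$ bounds the entropy of $\mathsf K_{j+1}$ by
$$2^k\sqrt\eta\,(C+J+1)\ln(1/\eta)\,H_j+\eta^{J+1}\le H_{j+1}.$$
This proves the claim. It also gives $\mathbb E|R|\le L\,2^k\sqrt\eta\sum_jH_j\le LM$, which is the first property.

*The likelihood ratio.* Fix $i$ and the signs outside block $i$. Let $\mathbb P_\xi$ be the law of the record when block $i$ equals $\xi$. Let $\mathbb Q$ be its law when block $i$ is replaced by zeros, so that this block of every observation is uniform. All expectations below are under $\mathbb Q$.

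Let $\Lambda(\xi)$ be the likelihood ratio of $\mathbb P_\xi$ to $\mathbb Q$ for the part of the record produced so far. Write $\xi^T=\prod_{l\in T}\xi_l$. Condition on the past, and consider a step $j$ with observation $Y$ and output $W$. It replaces $\Lambda$ by
$$\Lambda'(\xi)=\Lambda(\xi)\Big(1+\sum_{\emptyset\ne T\subseteq[k]}a_T\,\xi^T\Big),\qquad a_T=\eta_j^{|T|}\,\mathbb E[Y_i^T\mid W].$$
Here $\mathbb Ea_T=0$ and $|a_T|\le\eta_j^{|T|}$.

Define
$$I_j=\mathbb E\,G_{j,i}(y),\qquad y\sim\nu_{\eta_{j+1}x^{(i)}},$$
and $I_{-1}=0$. These numbers are fixed at the start of the round. They have two properties.

First, step $j$ flags block $i$ with probability exactly $\sqrt\eta\,I_{j-1}$.

Second, $Y$ can be generated by drawing $y$ as above and then $Y\sim\nu_{y^{(i)}/2}$. Since $Y_i$ is independent of $y$, we have $I(W;Y_i)\le I(W;Y_i\mid y)=I_j$. Pinsker's inequality gives
$$\mathbb Ea_T^2\le2\eta_j^{2|T|}I_j.\tag{2}$$

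*A potential.* For a function $\Lambda(\xi)=\sum_S\hat\Lambda(S)\xi^S$, define the Hilbert norm
$$\|\Lambda\|^2=\sum_{S\subseteq[k]}\eta^{-|S|}\hat\Lambda(S)^2.$$
Multiplication by $\xi^T$ increases this norm by a factor at most $\eta^{-|T|/2}$. Thus
$$\|\Lambda'-\Lambda\|\le Z\|\Lambda\|,\qquad Z=\sum_{T\ne\emptyset}\eta^{-|T|/2}|a_T|.$$
We always have $Z\le2^{k+J}\sqrt\eta\le1/4$, and hence $\|\Lambda'\|^2\ge\|\Lambda\|^2/2$. By (2) and Minkowski's inequality,
$$\mathbb EZ^2\le2\cdot4^{k+J}\eta\,I_j\le\tfrac12\sqrt\eta\,I_j.$$
As $\Lambda'-\Lambda$ has mean zero, $\mathbb E\|\Lambda'\|^2\le(1+\frac12\sqrt\eta I_j)\|\Lambda\|^2$. Subtracting the contribution of the event that this step flags $i$, we obtain
$$\mathbb E\big[\|\Lambda'\|^2;\ \text{step }j\text{ does not flag }i\big]\le\exp\big(\tfrac12\sqrt\eta\,(I_j-I_{j-1})\big)\|\Lambda\|^2.$$

The exponents telescope over a round. By (1), $I_J\le2^kH_J\le2^k/L$, so the factor for the whole round is at most $e^{1/L}$. Initially $\|\Lambda\|=1$. The final likelihood ratio therefore satisfies
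$$\mathbb E\big[\|\Lambda\|^2;\ i\notin R\big]\le e.$$

Finally, $\mu$ and $\mu'$ give the same mean to $\xi^S$ for $|S|\le t$. By Cauchy–Schwarz,
$$\Big|\sum_\xi(\mu(\xi)-\mu'(\xi))\Lambda(\xi)\Big|\le2\sum_{|S|>t}|\hat\Lambda(S)|\le2^{1+k/2}\eta^{(t+1)/2}\|\Lambda\|.$$
Integrating over $\{i\notin R\}$ bounds the sum in the second property by $2^{1+k/2}\sqrt e\,\eta^{(t+1)/2}\le\eta^{t/2}$. ∎

### 4.2 Secrets shared along a tree

From now on, $k$ is a positive multiple of $10$ and $t=k/10$.

**Lemma 4.3.** *There are sets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^k$ of the same size $2^h$, with $h$ an integer, at Hamming distance greater than $t$, such that any $t$ coordinates of a uniform element of either set are uniform.*

*Proof.* A Hamming ball of radius $t$ has volume $V\le2^{0.47k}$. Take a maximal binary linear code of minimum distance greater than $t$. By maximality, the balls of radius $t$ around its words cover $\mathbb F_2^k$. Its dual $\mathcal C_+$ therefore has at most $V$ words. Every coset of $\mathcal C_+$ is uniform on any $t$ coordinates. Since $V^2<2^k$, some word is at distance greater than $t$ from $\mathcal C_+$. Let $\mathcal C_-$ be its coset, and identify bits with signs. ∎

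Take the complete $k$-ary tree of height $D$, and set
$$N=k^D,\qquad\eta=2^{-50D}.$$
We always take $D$ sufficiently large in terms of $k$. Given a label $b\in\{\pm\}$ at a node, label its children by a uniform element of $\mathcal C_b$, and continue independently downwards. Let $\mathcal D_b$ be the law of the $N$ leaf labels when the root has label $b$, and let $\mathcal W_b$ be its support. By induction, $\mathcal W_+$ and $\mathcal W_-$ are at Hamming distance at least $t^D=10^{-D}N$.

Let the hidden string consist of the leaves of one or more such trees. Its blocks are the groups of sibling leaves. Given a record from Lemma 4.2, call a node of height $1$ *exposed* if its block is flagged. Call a higher node exposed if more than $t$ of its children are exposed. An exposed root has at least $t^{D-1}$ flagged blocks below it.

**Lemma 4.4.** *Let $u$ be a node of height $\ell\ge1$, and fix all signs not below $u$. Let $\mathbb P_b$ be the law of the record when the signs below $u$ are generated from the label $b$. Then*
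$$\sum_{\omega:\ u\text{ not exposed}}|\mathbb P_+(\omega)-\mathbb P_-(\omega)|\le\gamma_\ell:=4^{k(\ell-1)}\eta^{t/2}.$$
*In particular, $\gamma_D\le2^{-kD/2}$.*

*Proof.* The case $\ell=1$ is Lemma 4.2. Let $\ell>1$. For any $\xi\in\{\pm1\}^k$, let $\mathbb P_\xi$ be the law of the record when the children of $u$ have labels $\xi$.

For $A\subseteq[k]$ with $|A|\le t$, let $\Omega_A$ be the set of records in which exactly the children in $A$ are exposed. Let $\xi_A$ agree with $\xi$ on $A$ and equal $+1$ elsewhere. Change the labels outside $A$ one at a time. Each time, condition on the leaves below the other children and apply the induction hypothesis. This gives
$$\sum_{\omega\in\Omega_A}|\mathbb P_\xi(\omega)-\mathbb P_{\xi_A}(\omega)|\le k\gamma_{\ell-1}.$$
The vector $\xi_A$ has the same law whether $\xi$ is uniform on $\mathcal C_+$ or on $\mathcal C_-$. So $\Omega_A$ contributes at most $2k\gamma_{\ell-1}$. Sum over $A$ and use $2k\cdot2^k\le4^k$. ∎

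### 4.3 Streams of samples

For $x\in\{\pm1\}^N$, define a distribution on the $2N$ *leaf states* $(e,b)\in[N]\times\{\pm1\}$ by
$$p_x(e,b)=\frac{1-\eta^2bx_e}{2N}.$$
Consider $\rho$ such distributions, with independently chosen words. Under the *null*, all words have law $\mathcal D_+$. Under *alternative $r$*, word $r$ has law $\mathcal D_-$ instead. A sweep gives one sample from each distribution.

**Theorem 4.5.** *Let $\rho\le N^3$. Suppose that a learner with $M$ bits reads $S$ sweeps, accepts the null with probability at least $2/3$, and accepts each alternative with probability at most $1/3$. Then*
$$S\ge2^{-7D}N\max\{1,N\rho/M\}.$$

*Proof.* We first simulate $N$ sweeps by one round of a protocol. Let $P_\pm$ be the law of $1/\eta$ independent signs with mean $\mp\eta^2$. By convexity of $\operatorname{artanh}$ on $[0,1)$, the likelihood ratios between $P_+$ and $P_-$ are at most
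$$\Big(\frac{1+\eta^2}{1-\eta^2}\Big)^{1/\eta}\le\frac{1+\eta}{1-\eta}.$$
Hence, as in [KOV15],
$$\tfrac12(P_++P_-)+\tfrac y{2\eta}(P_+-P_-)$$
is a probability law for both $y=\pm1$. If $y$ is a random sign with mean $\eta x_e$, a draw from it has law $P_{x_e}$.

One noisy observation of the hidden string thus supplies $1/\eta$ correctly distributed signs for every leaf of every word. The indices $e$ of the samples are uniform and can be drawn without knowing $x$. The simulation fails only if some index occurs more than $1/\eta$ times among the $N$ samples of one distribution. For a given index this has probability at most $1/(1/\eta)!$. The message of the round is the learner's memory after the $N$ sweeps.

Put $L=\lceil S/N\rceil$. We claim that
$$LM\ge\rho\,t^{D-1}/10=\rho N10^{-D}/k.\tag{3}$$
Suppose not. Then $B,L,M\le N^4$, so Lemma 4.2 applies with a constant $C$ depending only on $k$. The simulation fails with total probability at most $N^8/(1/\eta)!\le0.01$.

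Under the null, some tree $r$ has fewer than $t^{D-1}/10$ flagged blocks in expectation. Its root is then exposed with probability at most $0.1$. By Lemma 4.4, the learner accepts alternative $r$ with probability at least
$$2/3-0.1-0.02-2^{-kD/2}>1/3.$$
This contradiction proves (3).

If $S\ge N$, then $L\le2S/N$, and (3) gives the theorem. If $S<N$, then $L=1$, and (3) gives $N\rho/M\le k10^D$. In this case, apply (3) also to the learner that stores all samples, using $\rho S\lceil\log_22N\rceil$ bits. This gives $S\ge N10^{-D}/(k\lceil\log_22N\rceil)$. The two bounds imply the theorem for large $D$, because $100<2^7$. ∎

Note that $2^D=N^{1/\log_2k}$. For large $k$, every loss of the form $2^{O(D)}$ is an arbitrarily small power of $N$. The case $\rho=1$ is the third result stated in the introduction.

## 5 Lower bounds for robust reinforcement learning

We now construct confidence regions whose robust backup reveals the root label. The following lemma turns any such region into a hard MDP.

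**Lemma 5.1.** *Let $\mathcal X$ contain the leaf states, with $n\le2^DN$ and $m\le n$. Suppose that $v\in[0,1]^n$, $\theta$ and $\gamma>0$ satisfy*
$$F_v(p_x)\ge\theta+\gamma\quad(x\in\mathcal W_+),\qquad F_v(p_x)\le\theta-\gamma\quad(x\in\mathcal W_-).$$
*Then, for $\varepsilon<\vartheta\gamma/2$,*
$$T_U(M,\varepsilon)\ge2^{-10D}n^2m\max\{1,n^2m/M\}.$$

*Proof.* Let $p_0$ be uniform on the leaf states. At every state $i$, action $0$ has transition vector $p_0$ and cost $(v(i)+\vartheta\theta)/2$. At a leaf state, each other action has cost $(v(i)+\vartheta F_v(p_0))/2$ and its own unknown vector $p_x$. At the remaining states, all actions are copies of action $0$. There are $\rho=2N(m-1)\in[Nm,N^3]$ unknown vectors.

The policy that always takes action $0$ has robust cost
$$V=\frac v2+\frac{\vartheta(\theta+F_v(p_0))}{2(1-\vartheta)}.$$
An action with vector $p_x$ satisfies
$$c(i,a)+\vartheta F_V(p_x)=V(i)+\tfrac\vartheta2\big(F_v(p_x)-\theta\big).$$

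Under the null, $V$ solves the Bellman equation. Any nonzero action at a leaf state then loses at least $\vartheta\gamma/2$ there. Under the alternative at $(i,a)$, monotonicity and $v^*\le V$ give $v^*(i)\le V(i)-\vartheta\gamma/2$.

So an $\varepsilon$-optimal policy takes action $0$ at every leaf state exactly when the null holds. Apply Theorem 4.5, multiply by the $nm$ transitions in a sweep, and use $N\ge2^{-D}n$. ∎

### 5.1 Decoding by moving probability mass

Add a *check state* $(u,\xi)$ for each internal node $u$ and each $\xi\in\mathcal C_+\cup\mathcal C_-$. Add two *sinks* $o_+$ and $o_-$. For each node $u$ and label $b$, define two probability vectors.

- $\operatorname{in}(u,b)$ is the point mass at $(u,b)$ if $u$ is a leaf. Otherwise it is uniform on the $2^h$ states $(u,\xi)$ with $\xi\in\mathcal C_b$.
- $\operatorname{out}(u,b)$ is the point mass at $o_b$ if $u$ is the root. If $u$ is the $l$th child of $u'$, it is uniform on the $2^h$ states $(u',\xi)$ with $\xi_l=b$.

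The *moves* are the vectors $z_{u,b}=\operatorname{out}(u,b)-\operatorname{in}(u,b)$. Put
$$\theta_0=(1-\eta^2)/2,\qquad\Gamma=\eta^210^{-D}\ge2^{-104D}.$$

**Lemma 5.2.**

1. *For $x\in\mathcal W_+$, there are $y_{u,b}\ge0$ such that $q=p_x+\sum y_{u,b}z_{u,b}$ is a probability vector with $q(o_-)\ge\theta_0+\Gamma$. It vanishes on the leaf states and is at most $k^\ell/N$ on each check state of height $\ell$.*
2. *For $x\in\mathcal W_-$, there is a vector $f$ with $0\le f\le2^h$, $f(o_-)=1$, $f(o_+)=0$ and $p_x^\top f=\theta_0$, such that*
$$f^\top\operatorname{in}(u,b)=f^\top\operatorname{out}(u,b)\in\{0,1\}\qquad\text{for all }u,b.$$

*Proof.* For the first part, put $y_{e,b}=p_x(e,b)$ at the leaves. At a node $u$ with children $u_1,\dots,u_k$, put
$$y_{u,b}=\min_{\xi\in\mathcal C_b}\sum_ly_{u_l,\xi_l}.$$
Then $0\le y_{u,b}\le k^\ell/N$ at height $\ell$. The vector $q$ vanishes on leaf states, and for $\xi\in\mathcal C_b$,
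$$q(u,\xi)=2^{-h}\Big(\sum_ly_{u_l,\xi_l}-y_{u,b}\Big)\in[0,k^\ell/N].$$
Also $q(o_b)=y_{\mathrm{root},b}\ge0$. Unrolling the recursion gives
$$q(o_-)=\min_{x'\in\mathcal W_-}\sum_ep_x(e,x'_e)=\theta_0+\frac{\eta^2}N\operatorname{dist}(x,\mathcal W_-)\ge\theta_0+\Gamma.$$

For the second part, take a labeling of the tree that produces $x$ from the root label $-$. Put $f=1$ on $o_-$ and on the states $(e,x_e)$. Put $f(u,\xi)=2^h$ when $\xi$ lists the labels of the children of $u$, and put $f=0$ elsewhere. Both inner products equal $1$ if $u$ has label $b$, and $0$ otherwise. ∎

### 5.2 Ellipsoids

In the next two theorems, we choose $k$ with $\log_2k\ge210/\delta$. Given $n$, we take the largest $D$ for which the construction has at most $n$ states, and pad with unused states. Both constructions have $O_k(DN)$ states. For large $n$ we therefore have $n\le2^DN$ and $2^{210D}\le n^\delta$.

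**Theorem 5.3.** *Fix $\vartheta\in(0,1)$ and $\delta>0$. For every sufficiently large $n$ there is an ellipsoid $U\subset\mathcal H_n$, with all semi-axes in $[n^{-1/2-\delta},n^{-1/2+\delta}]$, such that for all $2\le m\le n$ and all $M$,*
$$T_U(M,n^{-\delta})\ge n^{2-\delta}m\,\max\{1,n^2m/M\}.\tag{4}$$
*Conversely, every ellipsoid with such semi-axes satisfies*
$$T_U(M,n^{-\delta})=\widetilde O\big(n^{2+4\delta}m\max\{1,n^2m/M\}\big)$$
*whenever $M\ge Cnm\log n$ for a large constant $C$.*

*Proof.* The upper bound is Theorem 3.5.

For the lower bound, replace each check state of height $\ell$ by $k^\ell$ copies and each sink by $N$ copies. Mass is divided equally among copies, and $f$ keeps its value on each copy. Let $\Pi$ be the orthogonal projection onto the span of the moves, and define
$$U=\Big\{z\in\mathcal H_n:\frac{\|\Pi z\|_2^2}{r_1^2}+\frac{\|z-\Pi z\|_2^2}{r_2^2}\le1\Big\},\qquad r_1=\sqrt{\frac2N},\quad r_2=\frac\Gamma{2^{h+1}\sqrt n}.$$
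Both radii lie in the stated range. Let $v$ be the indicator of the copies of $o_-$.

If $x\in\mathcal W_+$, take $q$ from Lemma 5.2. The vector $q-p_x$ lies in the span of the moves, has $\ell_1$ norm at most $2$, and has entries of size at most $1/N$. Its Euclidean norm is thus at most $r_1$, and $F_v(p_x)\ge\theta_0+\Gamma$.

If $x\in\mathcal W_-$, take $f$ from Lemma 5.2. Then $f\ge v$ and $\Pi f=0$. By Lemma 2.3,
$$F_v(p_x)\le\theta_0+r_2\|f\|_2\le\theta_0+\Gamma/2.$$
Lemma 5.1 with $\gamma=\Gamma/4$ gives (4). ∎

### 5.3 General shapes

A Wasserstein ball lets nature move mass out of each state separately. Every other shape has a favorable perturbation that draws on two states in a fixed ratio. The next proof uses this perturbation to compute the minima in Lemma 5.2.

**Theorem 5.4 (Dichotomy).** *Let $K$ be a shape and fix $\vartheta\in(0,1)$.*

1. *If $K$ is a Wasserstein ball, then $\widetilde O(nm/\varepsilon^3)$ transitions and Q-table memory suffice for every region built from $K$.*
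2. *Otherwise, for every $\delta>0$ and every sufficiently large $n$, some region built from $K$ satisfies (4) for all $2\le m\le n$ and all $M$.*

*Proof.* A region built from a Wasserstein ball is a Wasserstein ball, so the first part is Theorem 3.2. We prove the second part. Constants may depend on $k$ and $K$.

*A perturbation with two sources.* Let $K'$ be the convex hull of the points of $K$ with at most two nonzero coordinates. It is compact and differs from $K$. Choose $w\in\mathcal H_d$ with $\sigma_K(w)>\sigma_{K'}(w)$, and let $g$ maximize $\|z+sw\|_2^2$ over $z\in K$. For large $s$ we have $g\notin K'$, so $g$ has at least three nonzero coordinates.

Put $w_0=g+sw\ne0$. Maximality gives $(z-g)^\top w_0\le-\|z-g\|_2^2/2$ for $z\in K$. Therefore $g^\top w_0=\sigma_K(w_0)>0$, and
$$\sigma_K(w_0+u)\le g^\top(w_0+u)+\|u\|_2^2/2\qquad(u\in\mathbb R^d).\tag{5}$$
Since $K=-K$, the same holds for $(-g,-w_0)$. We may thus assume that $g$ has at least two negative coordinates. Let $\alpha\in(0,1)$ be the share of the first of them in the total negative mass.

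*Merges and splits.* We use two kinds of *elementary moves*. An *edge* from $j$ to $j'$ is the vector $\mathbf 1_{j'}-\mathbf 1_j$. A *gate* is the vector $g$ or $-g$ placed on $d$ fresh states, called its ports.

A *merge* is a vector $\mathbf 1_j-\alpha\mathbf 1_{j_0}-(1-\alpha)\mathbf 1_{j_1}$. To implement it, take a gate $g$. Add edges from $j_0$ to its first negative port, from $j_1$ to its other negative ports, and from its positive ports to $j$. The merge is a nonnegative combination of these elementary moves.

Suppose that $f\ge0$ is orthogonal to the merge. Give each port the value of the state to which it is joined, and give unused ports the value $0$. Then $f$ is orthogonal to all these elementary moves. A *split* is the negative of a merge. It is implemented in the same way, with $-g$ and reversed edges.

*The moves of Lemma 5.2.* Each move can be written as
$$z_{u,b}=2^{-h}\sum_j\mathbf 1_{s'_j}-2^{-h}\sum_i\mathbf 1_{s_i},\qquad i,j\in\mathbb F_2^h,$$
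where states may be repeated. Let $\mu$ be the product law $(\alpha,1-\alpha)^{\otimes h}$ on $\mathbb F_2^h$, and introduce fresh states $s_{ij}$.

For each $i$, a binary tree of splits of depth $h$ distributes mass from $s_i$ to the states $s_{ij}$ in proportions $\mu(i+j)$. For each $j$, a binary tree of merges collects mass from the states $s_{ij}$ into $s'_j$ in proportions $\mu(i+j)$. Sending mass $2^{-h}$ through every tree produces exactly $z_{u,b}$.

Extend the vector $f$ of Lemma 5.2 by
$$f(s_{ij})=\frac{f(s_i)f(s'_j)}{2^h\mu(i+j)}.$$
The averages of $f(s_i)$ and of $f(s'_j)$ are both $0$ or both $1$, and $f\ge0$. Hence
$$\sum_j\mu(i+j)f(s_{ij})=f(s_i),\qquad\sum_i\mu(i+j)f(s_{ij})=f(s'_j).$$
Give each internal state of a binary tree the $(\alpha,1-\alpha)$-average of its two children. Then $f$ is orthogonal to every split and merge, and it extends to the ports as above.

Finally, add an edge from each check state to $o_+$, which removes the mass left there. The network has $O(N)$ states. Its set $\mathcal Z$ of elementary moves has two properties.

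- (a) For $x\in\mathcal W_+$, some nonnegative combination $\bar z=\sum_{z\in\mathcal Z}y_zz$ makes $p_x+\bar z$ a probability vector on the two sinks, with mass at least $\theta_0+\Gamma$ on $o_-$.
- (b) For $x\in\mathcal W_-$, some $f$ satisfies $0\le f\le O(1)$, $f(o_-)=1$, $p_x^\top f=\theta_0$, and $f^\top z\le0$ for all $z\in\mathcal Z$.

*The region.* After contracting the ports of each gate, the edges form an acyclic graph of depth $O(D)$. Assign integer ranks that increase along edges, with one rank for all ports of a gate. Give rank $0$ to the leaf states, rank $P=O(D)$ to the sinks, and ranks in $[1,P-1]$ to all other states.

Let $\psi(j)$ be the rank of $j$, corrected by $\pm w_0(l)/(3\|w_0\|_\infty)$ at port $l$ of a gate $\pm g$. Then $0\le\psi\le P$. For an edge, $\psi^\top z\ge1/3$. For a gate, $\psi^\top z$ is the positive constant $g^\top w_0/(3\|w_0\|_\infty)$.

For a gate $z$, let $K_z$ be the copy of $K$ on its ports. For an edge $z$, let $K_z=[-z,z]$. This segment is a scaled copy of $K$, obtained by sending one coordinate to one endpoint and all other coordinates to the other. The region
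$$U=\operatorname{conv}\bigcup_{z\in\mathcal Z}\frac P{\psi^\top z}K_z$$
is therefore built from $K$. For a small $\zeta>0$, let $v=(\psi+\zeta\mathbf 1_{o_-})/(P+1)\in[0,1]^n$.

*The gap.* In case (a), all mass moves from rank $0$ to rank $P$, so $\sum_zy_z\psi^\top z=P$. Thus $\bar z$ is a convex combination of the points $Pz/\psi^\top z\in U$. It follows that
$$(P+1)F_v(p_x)\ge P+\zeta(\theta_0+\Gamma).$$

In case (b), put $w=\psi+\zeta f\ge(P+1)v$. For an edge $z$ and $\zeta\|f\|_\infty\le1/3$, we have $0\le w^\top z\le\psi^\top z$, and so $\sigma_{K_z}(w)\le\psi^\top z$. For a gate, (5) and $f^\top z\le0$ give
$$\sigma_{K_z}(w)\le(1+C_1\zeta^2)\,\psi^\top z$$
with a constant $C_1\ge1$. Here we use that $\sigma_K$ is positively homogeneous and unaffected by adding a constant. Hence $\sigma_U(w)\le P(1+C_1\zeta^2)$. Since $\psi$ vanishes on leaf states, Lemma 2.3 gives
$$(P+1)F_v(p_x)\le P+\zeta\theta_0+C_1P\zeta^2.$$

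Choose $\zeta=\Gamma/(2C_1P)$. Lemma 5.1 applies with $\gamma=\zeta\Gamma/(4(P+1))\ge2^{-209D}$, and gives (4). ∎

Together with Theorem 3.5, this determines the exponent of $n$ for every memory size.

**Corollary 5.5.** *Let $K$ be a shape and let $1\le\lambda\le2$. Consider the numbers $a$ for which some constant $C$ satisfies*
$$T_U\big(Cn^\lambda m\,\varepsilon^{-C}\log n,\ \varepsilon\big)\le Cn^am\,\varepsilon^{-C}$$
*for all regions built from $K$, all $2\le m\le n$ and all $\varepsilon\le1/2$. Their infimum is $1$ if $K$ is a Wasserstein ball, and $4-\lambda$ otherwise.*

*Proof.* The upper bounds are Theorems 3.2 and 3.5. A sufficiently small region requires at least one sweep, so $a\ge1$. If $K$ is not a Wasserstein ball, put $\varepsilon=n^{-\delta}$ in (4). This gives $a\ge4-\lambda-(2C+1)\delta$ for every $\delta>0$. ∎

**Remark 5.6 (Trajectories).** The cubic bound persists when the learner follows one trajectory and chooses its actions. In Lemma 5.1, every transition vector has entries at most $1/N$. By the Chernoff bound, $\lfloor N^2/6\rfloor$ consecutive steps use some pair more than $N$ times with probability at most $n2^{-N}$. One protocol round can therefore simulate these steps, if the current state is added to the message. Inequality (3) then shows that $n^{4-\delta}m/M$ steps are needed whenever $n\le M\le n^{2-\delta}m$. Exploration is easy in these instances, since every step reaches an almost uniform leaf state.

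**Remark 5.7 (Scope).** The dichotomy concerns the worst region built from a shape, and individual regions can be easier. The lower bounds are asymptotic, with a very large threshold on $n$, and they use accuracy $n^{-\delta}$. We do not determine the exponent at fixed accuracy. The sampling model also matters. With a generative model, the learner in Theorem 3.5 can request one transition vector at a time, and the factor $n^2m/M$ disappears.
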